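# Superset Queries and Proper Learning of DNF: A Tight Trade-off and a Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcázar, Castro and Guijarro showed that DNF formulas with $m$ terms on $n$ variables can be learned, in unbounded time, with $O(mn)$ subset and superset queries of $2m+n$ terms. We determine how far this protocol can be weakened. Subset queries can be replaced by equivalence queries, but only if the hypotheses grow. With hypotheses of $km$ terms, $O(mn2^{n/k})$ superset and equivalence queries suffice, and $2^{\Omega(n/k)}$ are necessary when $n\le m\le 2^{n/2}$ and $k$ is at most a small constant times $n$. Superset queries cannot be replaced. With Angluin's other five query types together, properly learning $n$-term DNF requires $2^{\Omega(\sqrt n)}$ queries or hypotheses of that size. For decision trees, and for decision lists of terms, neither subset nor superset queries can be replaced by membership and equivalence queries. As a consequence we decide, for every set of Angluin's six query types, whether it properly learns each of these classes with polynomially many queries of polynomial size.

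## 1 Introduction

Angluin [2] proposed six types of queries for exact learning: membership, equivalence, subset, superset, disjointness and exhaustiveness. A learner is *proper* if its hypotheses are written in the same formalism as the target, possibly with larger size. The first question about any choice of query types is whether polynomially many proper queries of polynomial size can identify the target. We study this question, and running time plays no role.

We first recall what is known for DNF formulas. Equivalence queries alone are too weak [3]. Hellerstein, Kletenik, Sellie and Servedio [9] found the trade-off between their number and their size, and showed that polynomial-size DNF costs $2^{\tilde\Theta(\sqrt n)}$ when both are counted. Whether adding membership queries brings the cost down to a polynomial was asked in [10]. The strongest published lower bound that we know for that protocol, by Hellerstein and Raghavan [11], excludes hypotheses of $m^{1+\epsilon}$ terms for $m$-term targets, for some fixed $\epsilon<1$.

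On the positive side, Bshouty et al. [7] learn DNF with improper subset and superset queries. Balcázar, Castro and Guijarro [4] made these queries proper by means of their *abstract identification dimension*. Their Theorem 11 uses $O(mn)$ queries of $2m+n$ terms, and their Corollary 13 gives polynomial bounds for decision trees, decision lists, branching programs and formulas. Their argument uses the two types symmetrically: on a suitable subcube, one query confirms all the ones of a function and the other confirms all its zeros.

Here we ask whether both halves of that argument are needed. For DNF the two halves behave differently.

Subset queries can be traded for equivalence queries, and we find the price up to a constant factor (Section 3). Let $m\ge n$ and $(mn)^2\le q\le 2^{cn}$, for a small constant $c$. Then the smallest hypothesis size that allows learning with $q$ superset and equivalence queries is
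$$\Theta\!\left(\frac{mn}{\log q}\right).$$
If we keep the size $2m+n$ of [4], with $n\le m\le 2^{n/2}$, the number of queries becomes $2^{\Omega(n)}$.

Superset queries cannot be traded even for the other five types together (Section 4). Without them, $n$-term DNF needs $2^{\Omega(\sqrt n)}$ proper queries or hypotheses of that size. This remains true if equivalence queries may be decision lists of terms, and by [9] the exponent is optimal up to logarithmic factors. Section 5 proves a superpolynomial bound for decision trees when either half is missing.

Section 6 assembles these results into a classification for all five classes considered in [4]. For instance, DNF is properly learnable exactly when superset queries are available together with equivalence, subset or exhaustiveness queries. One case of the classification answers the question of [10] in the negative.

## 2 Notation and the adversary

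We identify a function in $B_n$, the set of Boolean functions on $n$ variables, with the set of assignments that it accepts. We write $\bar h$ for the complement of $h$, $\|X\|$ for cardinality, and $|x|$ for Hamming weight. Logarithms are binary unless written $\ln$.

A *decision list* is a sequence of rules $(t,b)$, where $t$ is a term of any length, $b$ is a bit, and the last term is always true. Its value is the bit of the first satisfied rule. By $\mathrm{DNF}(m)$, $\mathrm{DL}(m)$ and $\mathrm{DT}(m)$ we denote the functions in $B_n$ having, respectively, a DNF with at most $m$ terms, a decision list with at most $m$ rules, and a decision tree with at most $m$ leaves. Note that $\mathrm{DNF}(m)\subseteq\mathrm{DL}(m+1)$ and $\|\mathrm{DNF}(m)\|\le 4^{mn}$.

### 2.1 Queries and protocols

As in [4], an answer is a sample of the target $f$. A membership query on $x$ returns $(x,f(x))$. Each of the other types takes a hypothesis $h$ and tests a condition.

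| Type | Condition | Sample given by YES |
|---|---|---|
| equivalence | $h=f$ | all values of $h$ |
| subset | $h\subseteq f$ | $h$, labelled 1 |
| exhaustiveness | $\bar h\subseteq f$ | $\bar h$, labelled 1 |
| superset | $f\subseteq h$ | $\bar h$, labelled 0 |
| disjointness | $f\subseteq \bar h$ | $h$, labelled 0 |

When the condition fails, the answer is any one labelled assignment that witnesses the failure. In view of the last column, we call subset and exhaustiveness the *positive* types, and superset and disjointness the *negative* types.

A *protocol* $P$ specifies the types available and the hypotheses allowed for each. We write $P^f$ for the set of all answers that it permits under $f$. The *version space* is the set of members of the target class $C$ consistent with the answers received. The learning complexity $\mathrm{LC}(C,P)$ is the number of queries needed in the worst case to reduce the version space to one function.

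A representation class is *properly learnable* with a set of types if, for some polynomial $p$, its functions of size at most $m$ on $n$ variables can be learned with $p(n,m)$ queries of those types, using hypotheses from the same class of size at most $p(n,m)$.

### 2.2 A lower bound on the dimension

An *answering scheme* selects, for every query and every function, a nonempty set of the permitted answers. The dimension $\mathrm{AIdim}(C,P)$ is the least $d$ such that, for every $f\in B_n$ and every scheme, some set of at most $d$ answers selected under $f$ is consistent with at most one member of $C$. Theorem 3 of [4] gives $\mathrm{AIdim}(C,P)\le \mathrm{LC}(C,P)$.

We say that a random function $c\in C$ *imitates $f$ with error $\varepsilon$* if $c$ is never equal to $f$, and $\Pr[c(x)\ne f(x)]\le\varepsilon$ for every $x$.

**Lemma 1** *Let $c\in C$ imitate $f$ with error $\varepsilon$, and let $\eta\ge\varepsilon$. If every YES answer in $P^f$ is inconsistent with $c$ with probability at most $\eta$, then $\mathrm{AIdim}(C,P)\ge 1/\eta-1$.*

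**Proof** The other answers in $P^f$ are single examples of $f$, so they obey the same bound. Suppose that the dimension is a finite number $d$, and take at most $d$ answers in $P^f$ that leave at most one member of $C$. The function $c$ is consistent with all of them with probability at least $1-d\eta$.

On the other hand, $c$ equals any fixed function with probability at most $\varepsilon$. Indeed, it never equals $f$, and every other function differs from $f$ at some point. Hence $1-d\eta\le\eta$. □

The condition on YES answers often holds for a simple reason. If always $c\subseteq f$, then $c$ is consistent with every YES of a negative type, whatever the hypothesis. If always $c\supseteq f$, the same holds for the positive types. If $f$ is not an allowed equivalence hypothesis, then no equivalence query is answered YES.

## 3 Superset and equivalence queries

We begin with an algorithm that works for every class. As in [7], its hypotheses are combinations of sampled members of the version space. The combination used there is a majority, which does not preserve small DNF size. We use a union, chosen to be minimal.

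**Lemma 2** *Let $W\subseteq B_n$ be nonempty and $F\subseteq\{0,1\}^n$. If each $x\in F$ is rejected by fewer than $2^{-n/k}\|W\|$ members of $W$, then $F$ is contained in a union of $k$ members of $W$, with repetitions allowed.*

**Proof** Choose $k$ members independently and uniformly. Each $x\in F$ is left uncovered with probability less than $2^{-n}$, so some choice covers all of $F$. □

**Theorem 3** *For every nonempty $C\subseteq B_n$ and every integer $k\ge1$, the class $C$ is learnable with at most*
$$2\left\lceil 2^{1+n/k}\ln\|C\|\right\rceil$$
*superset and equivalence queries whose hypotheses are unions of $k$ members of $C$. In particular, $\mathrm{DNF}(m)$ is learnable with $O(mn2^{n/k})$ such queries from $\mathrm{DNF}(km)$.*

**Proof** Put $\theta=2^{-n/k}$. We describe a round of at most two queries that either identifies the target or multiplies the size of the version space $\mathcal V$ by at most $1-\theta/2$. The bound follows from this.

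Let $F$ be the set of assignments rejected by fewer than $\theta\|\mathcal V\|/2$ members of $\mathcal V$. By Lemma 2, some union of $k$ members of $\mathcal V$ contains $F$. Among all such unions choose one, $h$, that is minimal under inclusion, and ask the superset query $h$.

A counterexample is accepted by the target and lies outside $h$, hence outside $F$. It therefore discards at least $\theta\|\mathcal V\|/2$ functions.

If the answer is YES, ask the equivalence query $h$. Unless $h$ is the target, we receive some $x\in h$ labelled 0, and the version space becomes
$$W=\{c\in\mathcal V\mid c\subseteq h\setminus\{x\}\}.$$
Suppose that $\|W\|\ge\|\mathcal V\|/2$. Then each point of $F$ is rejected by fewer than $\theta\|W\|$ members of $W$. By Lemma 2, some union of $k$ members of $W$ contains $F$. This union is strictly contained in $h$, contrary to minimality. Hence $\|W\|<\|\mathcal V\|/2\le(1-\theta/2)\|\mathcal V\|$. □

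With $k=n$ we obtain $O(mn)$ queries, as in [4], but with hypotheses of $mn$ terms. We now show that this growth is unavoidable. The exponent $n/k$ has the right order even if only the equivalence queries are restricted.

We need low-density parity-check codes [8]. There is a constant $0<\delta<1$ such that, for every large multiple $N$ of 6, some binary linear code of length $N$ and minimum distance at least $\delta N$ is defined by $N/2$ parity checks on 6 bits each. We also use vectors of odd weight to keep terms apart, a device familiar from DNF minimization (see [1]).

**Theorem 4** *There is a constant $\gamma>0$ such that the following holds for all large $n$ and all integers $m,k$ with $n\le m\le2^{n/2}$ and $1\le k\le\gamma n$. Let $P$ have membership queries, superset and disjointness queries on all of $B_n$, and equivalence queries on $\mathrm{DNF}(km)$. Then*
$$\mathrm{AIdim}(\mathrm{DNF}(m),P)\ge 2^{\gamma n/k}.$$

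**Proof** Take $\gamma=\delta/1200$. Let $N$ be the largest multiple of 6 not exceeding $n/32$, and let $K$ be a code as above. Its dimension is at least $N/2$. The condition $x\notin K$ has a DNF $g$ with $32\cdot N/2\le m/2$ terms. Put
$$r=\left\lfloor\frac N{9k}\right\rfloor,\qquad M=\left\lfloor\frac m{2r}\right\rfloor.$$
Both are at least 1, so $r\ge n/(600k)$ and $M\ge m/(4r)$.

Write assignments as $(x,y)$, with $x\in\{0,1\}^N$ and $y\in\{0,1\}^{n-N}$. Since $M\le 2^{n/2}$, we can fix a set $Y$ of $M$ vectors $y$ of odd weight. Define
$$f(x,y)=1\iff x\notin K\ \text{ or }\ (y\in Y\text{ and }x\ne0).$$

We first show that $f\notin\mathrm{DNF}(km)$. Take any DNF for $f$. For $y\in Y$, let $T_y$ be the set of its terms that accept $(x,y)$ for some nonzero $x\in K$. Flipping one bit of $y$ in such an assignment makes $f$ zero. So each term of $T_y$ fixes all of $y$, and the sets $T_y$ are pairwise disjoint.

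Each term of $T_y$ also contains a positive literal $x_i$, since otherwise it would accept $(0,y)$. Choose one such literal from each term. This gives at most $\|T_y\|$ coordinates such that every nonzero codeword has a 1 in one of them. Projection onto these coordinates is injective on $K$, so $\|T_y\|\ge N/2$. The DNF thus has at least
$$\frac{MN}2\ge\frac{mN}{8r}\ge\frac98\,km$$
terms.

Next we imitate $f$. Choose $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,N\}$, and let
$$c(x,y)=g(x)\ \vee\ \bigvee_{y'\in Y}\ \bigvee_{j=1}^r\big([y=y']\wedge x_{i_j}\big).$$
This DNF has at most $m/2+Mr\le m$ terms, so $c\neq f$. Clearly $c\subseteq f$. The two functions can differ at $(x,y)$ only if $x$ is a nonzero codeword that vanishes on $i_1,\dots,i_r$. For fixed $x$ this has probability at most $(1-\delta)^r$.

Lemma 1 now bounds the dimension from below by $e^{\delta r}-1\ge e^{2\gamma n/k}-1$. Since $\gamma n/k\ge1$, this is at least $2^{\gamma n/k}$. □

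**Corollary 5** *Let $\gamma$ be as in Theorem 4, let $n$ be large, and suppose that $m\ge n$ and $(mn)^2\le q\le2^{\gamma n/2}$. The least $s$ such that $\mathrm{DNF}(m)$ is learnable with $q$ superset and equivalence queries from $\mathrm{DNF}(s)$ is $\Theta(mn/\log q)$. This remains true if membership and disjointness queries are added.*

**Proof** With $k=\lceil4n/\log q\rceil$, Theorem 3 uses $O(q^{3/4})$ queries, which is at most $q$. With $k=\lfloor\gamma n/(2\log q)\rfloor\ge1$, Theorem 4 requires at least $q^2$ queries. □

## 4 Learning without superset queries

The result of this section covers the five remaining types at once. We allow decision lists as equivalence hypotheses, so that the same theorem serves for that class in Section 6.

**Theorem 6** *There is a constant $\gamma>0$ such that the following holds for all large $n$, with $s=2^{\gamma\sqrt n}$. Let $P$ have membership queries, subset and exhaustiveness queries on all of $B_n$, disjointness queries on $\mathrm{DNF}(s)$, and equivalence queries on $\mathrm{DL}(s)$. Then*
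$$\mathrm{AIdim}(\mathrm{DNF}(n),P)\ge s.$$

For comparison, the algorithm of [9] learns $\mathrm{DNF}(n)$ with proper equivalence queries alone, whose number and size are $2^{O(\sqrt n\log^{3/2}n)}$.

A small random DNF can tell vectors of very low weight from vectors of high weight. The difficulty is that a membership query may use an intermediate weight. We therefore make each assignment carry a locally checkable proof that its weight is one of two values, and arrange that no short term can tell which. The proof is a flow on an expander, in the manner of the Tseitin formulas of [15]. Its bits are hidden by XOR substitution, another standard tool of proof complexity (see [6]).

### 4.1 The function

There is a constant $\Delta$ such that, for every power $N$ of 4, some loopless multigraph $G$ on $N$ vertices has maximum degree at most $\Delta$ and the following property: at least $\|U\|$ edges leave each set $U$ of at most $N/2$ vertices. One may take the Margulis–Gabber–Galil expanders (see [12]) and repeat each edge a constant number of times. Such a graph is connected.

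Orient the edges, fix a vertex $v_0$, and put $w=\lfloor\sqrt{N\ln N}/4\rfloor$. Each vertex $v$ has a variable $x_v$. Each edge $e$ has a value $z_e$ modulo $N/2$, written with $\log(N/2)$ bits. The *equation at $v$* is
$$\sum_{e\text{ leaves }v}z_e-\sum_{e\text{ enters }v}z_e\equiv x_v-w\,[v=v_0]\pmod{N/2}.$$
On a connected graph, a system with these left-hand sides is solvable whenever its right-hand sides add up to zero. It suffices to use the edges of a spanning tree, working from the leaves inward.

For each $v$, fix a circuit of $O(\log N)$ gates of fan-in at most two that tests the equation at $v$, and introduce one bit for each gate. Edge bits and gate bits are called *auxiliary*. A gate bit *belongs* to its vertex, and an edge bit to the tail of its edge. Each auxiliary bit is represented as the XOR of two variables of its own.

An assignment is *valid* if every gate bit is computed correctly from the bits feeding it and every output bit is 1. These are $O(N\log N)$ conditions on at most six variables each. So the invalid assignments have a DNF $g$ with at most $\kappa N\log N$ terms, where the constant $\kappa\ge1$ is chosen so that this also bounds the number of variables.

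Given $n$, let $N$ be the largest power of 4 with $\kappa N\log N\le n/2$. Then $w=\Theta(\sqrt n)$. All the functions that we construct ignore the leftover variables.

Adding up the equations shows that a valid assignment has $|x|\equiv w\pmod{N/2}$. We call it *light* if $|x|=w$ and *heavy* if $|x|=w+N/2$, and there is no other possibility. Let $f$ be 0 on the heavy assignments and 1 on all the others.

**Lemma 7** *There is a random $c\in\mathrm{DNF}(n)$ such that always $c\supseteq f$, and $\Pr[c(a)\ne f(a)]\le2N2^{-w}$ for every assignment $a$.*

**Proof** Form a random term by choosing $w$ vertices independently and uniformly, and requiring $x_v=0$ for each of them. A fixed $x$ of weight $w$ satisfies it with probability
$$(1-w/N)^w\ge e^{-2w^2/N}\ge N^{-1/8}.$$
A fixed $x$ of weight $w+N/2$ satisfies it with probability at most $2^{-w}$.

Let $c$ be the disjunction of $g$ and $N$ independent terms of this kind, which makes at most $n$ terms. The probability that some light assignment is rejected is at most $N^w\exp(-N^{7/8})\le1/2$. Condition on none being rejected. Then $c\supseteq f$, and each heavy assignment is accepted with probability at most $2N2^{-w}$. □

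### 4.2 The lower bound

**Lemma 8** *Every decision list for $f$ has $2^{\Omega(w)}$ rules.*

**Proof** Put $u=\lfloor w/(4\Delta+2)\rfloor$. Call a term *wide* if at least one of the following holds:

1. It has at least $u$ positive literals $x_v$.
2. It has at least $N/8$ negative literals $\bar x_v$.
3. It mentions variables of at least $u$ auxiliary bits.

Choose a partial assignment $\rho$ at random, with all choices independent. Each $x_v$ is set to 1 with probability $w/(8N)$, set to 0 with probability $1/32$, and otherwise left free. For each auxiliary bit, one of its two variables is chosen uniformly and given a uniform value.

In the three cases above, the probability that $\rho$ does not falsify the term is at most $(31/32)^u$, $e^{-w/64}$ and $(3/4)^u$, respectively. All three are at most $2^{-\beta w}$ for some constant $\beta>0$. By Markov's inequality, $\rho$ sets more than $w/2$ of the $x_v$ to 1 with probability at most $1/4$. Likewise, it sets more than $N/8$ of them to 0 with probability at most $1/4$.

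Suppose that a list for $f$ has fewer than $2^{\beta w-1}$ rules. Then we can fix $\rho$ so that it falsifies all the wide terms of the list, sets at most $w/2$ of the $x_v$ to 1, and sets at most $N/8$ of them to 0.

Let $D$ be the set of valid assignments that extend $\rho$. It is nonempty: choose $x$ of weight $w$ in agreement with $\rho$, solve the equations, evaluate the gates, and realize each auxiliary bit through its free variable. Let $t$ be the first term of the list that is satisfied by some $a\in D$. Then $t$ is not wide, and the list is constant on the members of $D$ that satisfy $t$. We show that these include both a light and a heavy assignment, which is a contradiction.

Let $U$ be the set of vertices to which the auxiliary bits mentioned by $t$ belong. Delete from $G$ the edges incident to $U$, of which there are at most $\Delta u$. Every resulting component with at most $N/2$ vertices has at least as many deleted edges leaving it as it has vertices. These components therefore contain at most $2\Delta u$ vertices in total. The remaining vertices form a single component $\Gamma$. It is disjoint from $U$, since the vertices of $U$ are now isolated.

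Call $v$ *frozen* if $v\notin\Gamma$, or $x_v$ is set by $\rho$, or $x_v$ occurs in $t$. In the assignment $a$, the number of frozen vertices with value 1 is at most
$$w/2+u+2\Delta u\le w,$$
and the number with value 0 is at most
$$N/8+N/8+2\Delta u\le N/2-w.$$
Hence, by changing only unfrozen variables $x_v$, we can make $|x|$ equal to either $w$ or $w+N/2$, as we choose.

In both cases, the changes to the right-hand sides of the equations are confined to $\Gamma$ and add up to zero modulo $N/2$. So we can restore all the equations by changing $z$ along a spanning tree of $\Gamma$. Evaluate the gates again, and realize every change of an auxiliary bit through the variable that $\rho$ leaves free. The result lies in $D$.

For $v\in U$, neither $x_v$ nor any incident edge has changed, so no auxiliary bit belonging to $U$ has changed. Thus no variable of $t$ has changed, and $t$ is still satisfied. □

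**Proof of Theorem 6** For $\gamma$ small enough, Lemma 8 gives $f\notin\mathrm{DL}(s)$. Hence no equivalence query is answered YES under $f$. Since $s\ge n+1$, it also follows that the function $c$ of Lemma 7 is never $f$, so it imitates $f$ with error $\varepsilon=2N2^{-w}$. As $c\supseteq f$, it is consistent with every YES of a positive type.

It remains to consider a YES to a disjointness query $h\in\mathrm{DNF}(s)$. Here $h$ accepts only heavy assignments. Flipping any one variable of the construction in a valid assignment makes it invalid: a change to $x_v$ or to an edge bit breaks an equation, and a change to a gate bit makes that gate incorrect. So each satisfiable term of $h$ fixes all the variables of the construction, and $c$ is constant on that term. The answer is therefore inconsistent with $c$ with probability at most $\eta=s\varepsilon$.

For $\gamma$ small enough we have $\eta\le1/(s+1)$, and Lemma 1 applies. □

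## 5 Decision trees

Theorem 3 does not give proper learning of decision trees, because a union of $n$ small trees need not have a small tree. We show that no other algorithm achieves it either. We do not claim that the exponent below is optimal.

**Theorem 9** *There is a constant $\gamma>0$ such that the following holds for all large $n$, with $s=2^{\gamma(\log n/\log\log n)^{3/2}}$. Let $P$ have membership queries, equivalence queries on $\mathrm{DT}(s)$, and both negative types on all of $B_n$. Then $\mathrm{AIdim}(\mathrm{DT}(n),P)\ge s$. The same holds with the positive types in place of the negative ones.*

Our function asks whether some player wins a competition, with a bounded number of exceptions. This pattern is borrowed from the functions of Pabbaraju [13] and of Ben-David and Kothari [5]. Their separations concern the number of variables read. We need one for the number of leaves, with an error smaller than any inverse polynomial in that number.

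Let $b$ be the largest power of two with $9b^2\log b\le\log n$, so that $b=\Theta(\sqrt{\log n/\log\log n})$. There are $p=b^2$ players, and there are $2^b$ tournaments named by the strings $\ell\in\{0,1\}^b$. The variables are as follows.

- For each tournament and each pair of players, a *game bit* says which of the two wins.
- Each player has $b$ *slots* of $b$ bits each.
- Each player has, for each tournament, a *pointer* of $\log b$ bits that selects one of its slots.

These are fewer than $n$ variables, and the others are ignored.

A player is *excused* from $\ell$ if its pointer for $\ell$ selects a slot containing $\ell$. Thus each player is excused from at most $b$ tournaments. A *champion* is a player that wins all its games in every tournament from which it is not excused. Let $f$ be 1 exactly when there is a champion.

**Lemma 10** *There is a random $c\in\mathrm{DT}(n)$ such that always $c\subseteq f$, and $\Pr[c(a)\ne f(a)]\le2^{-b^3/2}$ for every assignment $a$.*

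**Proof** Choose tournaments $\ell_1,\dots,\ell_{2p}$ independently and uniformly. The tree keeps a set of live players, initially all of them. In step $j$, if at least two players are live, it tests whether either of the first two is excused from $\ell_j$. If so, the step is *wasted*. Otherwise the tree reads their game in $\ell_j$ and removes the loser. A champion is never removed.

If several players are live after $2p$ steps, the tree outputs 0. Otherwise it decides exactly whether the survivor is a champion. To do so, it reads all the slots of the survivor, and then the survivor's pointers for the tournaments named in them. This determines the excuses. It then reads the survivor's games in the other tournaments, stopping at the first loss. Clearly $c\subseteq f$.

We count leaves. An excuse is tested by reading a pointer and comparing a slot with $\ell_j$ up to the first mismatch, which has at most $b(b+1)\le2b^2$ outcomes. So a step has at most $8b^4$ outcomes. The final test has at most $2^{b^2}b^b(p2^b+1)\le2^{2b^2}$ outcomes. For large $b$, the number of leaves is thus at most
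$$(8b^4)^{2p}\,2^{2b^2}\le2^{9b^2\log b}\le n.$$

Finally, fix an assignment. An error requires at least $p$ wasted steps. Given the earlier choices, each step is wasted with probability at most $2b/2^b$. Hence the error is at most
$$\binom{2p}{p}\left(\frac{2b}{2^b}\right)^p\le\left(\frac{8b}{2^b}\right)^{b^2}\le2^{-b^3/2}.\qquad\square$$

The next proof is a delayer argument in the style of Pudlák and Impagliazzo [14].

**Lemma 11** *Every decision tree for $f$ has at least $2^{b^3/4}$ leaves.*

**Proof** We walk down the tree while building a partial assignment $\sigma$. If the variable queried is already set, we follow its value. Otherwise we set it by tossing a fair coin, and we *charge* the player concerned, or both players in the case of a game bit.

There is one further rule. Suppose that the bit just tossed lies in a player's pointer for $\ell$, and that this player has fewer than $b/2$ charges, including the present one. We take the first wholly unset slot of that player whose address agrees with the tossed bit. We complete the pointer so that it selects this slot, and we write $\ell$ in the slot.

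By induction, a player with $j<b/2$ charges has at most $j$ slots containing a set bit, and each of its pointers is either wholly unset or already gives an excuse. Since $b/2$ addresses agree with any one bit, the rule can always be carried out.

Suppose that fewer than $pb/4$ coins have been tossed. We claim that $\sigma$ has extensions with both values of $f$.

For the value 1, note that some player has fewer than $b/2$ charges. Its games have been set in fewer than $b/2$ tournaments, and more than $b/2$ of its slots are wholly unset. In each of those tournaments it is either already excused or has an unset pointer, so we can excuse it from all of them. Letting it win all its remaining games makes it a champion.

For the value 0, complete all slots and pointers arbitrarily. At most $pb$ tournaments have an excused player, and fewer than $pb/4$ have a game set. Since $2^b>2pb$, some tournament has neither. Fill it in so that every player loses a game. Then there is no champion.

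Every extension of $\sigma$ follows our path in the tree. So the walk cannot reach a leaf before $pb/4=b^3/4$ tosses. The leaf reached determines all the tosses, and therefore each leaf is reached with probability at most $2^{-b^3/4}$. □

**Proof of Theorem 9** Choose $\gamma$ so that $s\le2^{b^3/5}$. For large $n$ we also have $s\ge n$. By Lemma 11, $f\notin\mathrm{DT}(s)$. So the tree $c$ of Lemma 10 imitates $f$, and $c\subseteq f$. Lemma 1 gives a dimension of at least $2^{b^3/2}-1\ge s$. For the positive types, use $\bar f$ and $\bar c$. □

## 6 Applications

We can now settle every combination of query types for the five classes of [4]. Part 3 below follows from known arguments and is included to complete the list.

**Theorem 12** *Let $A$ be any set of Angluin's six query types.*

1. *DNF formulas are properly learnable with $A$ if and only if $A$ contains superset queries and at least one of equivalence, subset and exhaustiveness queries.*
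2. *Decision trees are properly learnable with $A$ if and only if $A$ contains both a positive and a negative type. The same holds for decision lists of terms.*
3. *Boolean formulas are properly learnable with $A$ if and only if $A$ contains equivalence queries, or both a positive and a negative type. The same holds for branching programs.*

**Proof** All five classes represent singletons and their complements in size $O(n)$. A uniformly random singleton imitates the constant 0 with error $2^{-n}$, and contains it. By Lemma 1, membership queries and positive types alone need at least $2^n-1$ queries. By complementation, so do membership queries and negative types alone. This is the classical adversary of [2], and it proves necessity in part 3.

In part 1, superset queries are necessary by Theorem 6, and one of the other three types is necessary by the previous paragraph. Conversely, superset and equivalence queries suffice by Theorem 3 with $k=n$. Superset and subset queries suffice by Theorem 11 of [4]. A subset query on a DNF can be simulated by one exhaustiveness query on $\bar t$ for each of its terms $t$, and $\bar t\in\mathrm{DNF}(n)$. So superset and exhaustiveness queries also suffice.

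In part 2, necessity for trees is Theorem 9. For lists, a negative type is necessary by Theorem 6, because $\mathrm{DNF}(n)\subseteq\mathrm{DL}(n+1)$. Complementing targets and hypotheses preserves the size of a list and exchanges positive with negative types. So a positive type is necessary too.

The four classes of parts 2 and 3 are closed under complement. For them, exhaustiveness queries are thus interchangeable with subset queries, and disjointness queries with superset queries. Corollary 13 of [4] states that these classes are properly learnable with subset and superset queries. Hence any positive type together with any negative type suffices.

Finally, equivalence queries suffice in part 3 by the method of [7]. By Hoeffding's inequality and a union bound, the majority of some $O(n)$ members of the version space agrees with every label shared by three quarters of that space. Any counterexample to this majority discards at least a quarter of the version space. The majority of $O(n)$ formulas or branching programs has polynomial size in the same class, and $\log\|C\|$ is polynomial in $n$ and $m$. □

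When $A$ consists of membership and equivalence queries, Theorem 12 shows that DNF formulas, decision trees and decision lists of terms are not properly learnable. By the characterization in [10], none of these classes has polynomial certificates. This is the case left open at the end of [4].

## References

[1] E. Allender, L. Hellerstein, P. McCabe, T. Pitassi, and M. Saks. Minimizing disjunctive normal form formulas and $AC^0$ circuits given a truth table. *SIAM Journal on Computing*, 38(1):63–84, 2008.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[4] J. L. Balcázar, J. Castro, and D. Guijarro. A new abstract combinatorial dimension for exact learning via queries. In *13th Annual Conference on Computational Learning Theory*, 2000.

[5] S. Ben-David and R. Kothari. Randomized query complexity can beat certificate complexity. arXiv:2609.15063, 2026.

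[6] E. Ben-Sasson. Size-space tradeoffs for resolution. *SIAM Journal on Computing*, 38(6):2511–2525, 2009.

[7] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.

[8] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[9] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *25th Annual Conference on Learning Theory*, PMLR 23, pages 31.1–31.18, 2012.

[10] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

[11] L. Hellerstein and V. Raghavan. Exact learning of DNF formulas using DNF hypotheses. *Journal of Computer and System Sciences*, 70(4):435–470, 2005.

[12] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

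[13] C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.

[14] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. In *11th ACM-SIAM Symposium on Discrete Algorithms*, pages 128–136, 2000.

[15] A. Urquhart. Hard examples for resolution. *Journal of the ACM*, 34(1):209–219, 1987.
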